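\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\eps}{\varepsilon}
\newcommand{\ud}{\,\mathrm d}

\title{Parametric rates for approximate Wasserstein barycenters\\ over compact geodesic spaces, without regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Without assumptions on the population, exact Wasserstein barycenters cannot be estimated at any uniform rate. We show that a small relative error in the barycenter objective restores the parametric rate for every population. Over any compact geodesic space of diameter at most one, we construct an average whose cost is at most $(1+\eps)(\sigma+4\tau)^2$, where $\sigma^2$ is the optimal cost and $\tau$ is a resolution parameter. Its plug-in estimator has mean squared error $O(L^{10}/(\eps^3n))$ in $W_2$ and $O(L^{10}(\sigma^2+\tau^2)/(\eps^2n))$ in $W_1$. Here $L$ is logarithmic in $1/\tau$ and in the packing number of the base space at scale $\tau$, so that $L=O(D\log(1/\tau))$ for a convex body in $\R^D$. No curvature bound, density, uniqueness or regularity of transport maps is assumed. On Euclidean balls of dimension at least two, the worst-case dependence on $n$ and $\eps$ is optimal up to powers of $D\log(1/\eps)$.
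\end{abstract}

\section{Introduction}

The mean of $n$ independent observations in a Hilbert space has mean squared error $\sigma^2/n$, where $\sigma^2$ is the variance of one observation. This fact is useful largely because nothing else has to be checked: it holds for every square integrable population. We look for a guarantee with the same scope when the observations are probability measures, compared by optimal transport.

\subsection{Barycenters}

Let $(X,d)$ be a compact metric space. Write $\cP(X)$ for its Borel probability measures and $W_1,W_2$ for the Wasserstein distances. A \emph{population} is a Borel probability measure $P$ on $\cP(X)$. Its variance functional and its variance are
\[
F_P(\mu)=\int W_2^2(\mu,\nu)\ud P(\nu),\qquad \sigma^2=\sigma^2(P)=\min_\mu F_P(\mu).
\]
The minimizers are the barycenters of $P$ \cite{AC}. We observe independent $\nu_1,\dots,\nu_n\sim P$ and put $P_n=n^{-1}\sum_i\delta_{\nu_i}$.

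Le Gouic, Paris, Rigollet and Stromme \cite{LPRS} proved that empirical barycenters over a Hilbert space have squared error $O(\sigma^2/n)$ if the geodesics from the barycenter extend far enough in both directions. This requires strongly convex and smooth transport potentials whose two constants differ by less than one, which is a condition on the unknown barycenter. Under a variance inequality, Ahidar-Coutrix, Le Gouic and Paris \cite{ALP} obtained a rate whose exponent is of order $1/D$ in dimension $D$. Under density bounds and conditions on the supports, Carlier, Delalande and M\'erigot \cite{CDM} obtained the rate $n^{-1/30}$ in $W_2$. Some hypothesis is unavoidable. Hundrieser, Eltzner and Huckemann \cite{HEH} showed that no estimator of the exact barycenter is uniformly consistent near a population with several barycenters.

An unconditional result must therefore change the target slightly. Penalized barycenters have been studied for this and other purposes \cite{BCP,CEK,Chi,Dvi}. In those works the penalty does not scale with the spread of the population, so the bias is additive. To our knowledge, the available statistical constants grow at least polynomially as that bias tends to zero. They become large when the population is concentrated and the bias has to be small compared with $\sigma^2$.

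\subsection{Overview of main results}

The notation $A\lesssim B$ means $A\le CB$ for a universal constant $C$. A set is $\tau$-separated if its distinct points are at distance at least $\tau$.

\begin{thm}[Main theorem]\label{main}
Let $X$ be a compact geodesic space of diameter at most $1$. Let $\eps\in(0,1]$ and $\tau\in(0,1/2]$. Let $N$ be the cardinality of a maximal $\tau$-separated subset of $X$, and put $L=\log(2N/\tau)$. There is a map $M$ from populations to $\cP(X)$ such that, for every population $P$ and every $n\ge1$,
\begin{align}
F_P(M(P))&\le(1+\eps)(\sigma+4\tau)^2,\label{bias}\\
\E W_2^2(M(P_n),M(P))&\lesssim\frac{L^{10}}{\eps^3\,n},\label{rate2}\\
\E W_1^2(M(P_n),M(P))&\lesssim\frac{L^{10}(\sigma^2+\tau^2)}{\eps^2\,n}.\label{rate1}
\end{align}
\end{thm}

The map $M$ is built without knowledge of $n$ or $\sigma$. For a convex body in $\R^D$ of diameter at most $1$ we have $N\le(3/\tau)^D$, hence $L\lesssim D\log(1/\tau)$. The constants are thus polynomial in the dimension, and the additive error in \eqref{bias} can be reduced at logarithmic cost. Theorem~\ref{master} gives a version for histograms on an arbitrary finite metric space, with no additive error in the cost.

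The powers of $\eps$ and $n$ cannot be improved, whichever approximate barycenter is chosen as the target.

\begin{thm}\label{lower}
Let $D\ge2$, $s>0$ and $0<\eps\le2^{-8}$. Let $\mathcal C_s$ be the class of populations of measures on the centered ball of radius $s$ in $\R^D$. Suppose that $M$ assigns to each $P\in\mathcal C_s$ a probability measure on $\R^D$ with $F_P(M(P))\le\sigma^2(P)+\eps s^2$. Then every estimator $\widehat M$ based on $n$ observations satisfies
\begin{align*}
\sup_{P\in\mathcal C_s}\E W_2^2(\widehat M,M(P))&\gtrsim s^2\min\Big\{1,\frac1{\eps\sqrt n},\frac1{\eps^3n}\Big\},\\
\sup_{P\in\mathcal C_s}\E W_1^2(\widehat M,M(P))&\gtrsim s^2\min\Big\{1,\frac1{\eps^2n}\Big\}.
\end{align*}
\end{thm}

\begin{cor}\label{minimax}
Let $X$ be the ball of radius $1/2$ in $\R^D$, with $D\ge2$, and let $0<\eps\le2^{-10}$. Let $\mathcal R_n(\eps)$ be the infimum of $\sup_P\E W_2^2(\widehat M,M(P))$ over all estimators and all maps $M$ such that $F_P(M(P))\le\sigma^2(P)+\eps$ for every $P$. Then
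\[
\min\Big\{1,\frac1{\eps\sqrt n},\frac1{\eps^3n}\Big\}\lesssim\mathcal R_n(\eps)\lesssim\Big(D\log\frac1\eps\Big)^{10}\min\Big\{1,\frac1{\eps\sqrt n},\frac1{\eps^3n}\Big\}.
\]
\end{cor}

Besides the change of target, Theorem~\ref{main} falls short of the Hilbert bound in two respects. The constants depend on the dimension, and we do not claim that the power of $L$ is optimal. Also, \eqref{rate2} scales with the squared diameter rather than the variance. We do not know whether a factor $\sigma^2+\tau^2$ can be inserted there at the price of another power of $L$. No computational claim is made.

The proof has three steps. We first penalize each transport plan by an entropy that sees a particle only at scales below the length of its displacement. This penalty is a small fraction of the transport cost, however small that cost is. We then show that it yields a variance inequality for every population, in a dual Sobolev norm that also controls the loss of a new observation. Finally, we spread a little mass along geodesics, which converts that norm into $W_2$.

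Several ingredients come from elsewhere. Multiscale entropies on trees were used in online optimization by Bubeck, Cohen, Lee, Lee and M\k{a}dry \cite{BCLLM}. The Sobolev condition is Haj\l asz's \cite{Haj}. The argument that replaces one observation is due to \cite{BE,SSSS} and was applied to barycenters in \cite{CDM,Dvi}. The kernels in Section~\ref{sec:geo} are in the spirit of the partitions of unity in \cite{LN}. The lower bound perturbs a familiar example of nonuniqueness; see \cite{CDM,HEH}.

\section{Geometry and penalized barycenters}

\subsection{Preliminaries}

We use the following standard result on random partitions.

\begin{lem}[\cite{Bar,FRT}]\label{partition}
For every $N$-point metric space and every $r>0$, there is a random partition into sets of diameter at most $r$ that separates any two points $x,x'$ with probability $\lesssim\log(2N)\,d(x,x')/r$.
\end{lem}

Write $|\nabla f|(x)=\limsup_{y\to x}|f(y)-f(x)|/d(x,y)$ for the local slope of a function. The next lemma is a metric form of Peyre's inequality \cite{Pey}. We recall its proof by the method of \cite{Kuw}.

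\begin{lem}\label{sobolev}
Let $X$ be a compact geodesic space and $\rho,\rho'\in\cP(X)$. If
$|\int f\ud(\rho'-\rho)|\le A\,\|\nabla f\|_{L^2(\rho)}$
for every Lipschitz function $f$, then $W_2(\rho,\rho')\le2A$.
\end{lem}

\begin{proof}
For Lipschitz $f$, put $f_0=f$ and $f_t(x)=\min_y\{f(y)+d^2(x,y)/(2t)\}$. This function is Lipschitz in $(t,x)$. For each $x$ it satisfies $\partial_tf_t\le-|\nabla f_t|^2/2$ for almost every $t$ \cite[Section 3]{AGS}. Let $\rho_t=(1-t)^2\rho+(1-(1-t)^2)\rho'$. For almost every $t\in(0,1)$,
\[
\frac{\mathrm d}{\mathrm dt}\int f_t\ud\rho_t\le2(1-t)A\|\nabla f_t\|_{L^2(\rho)}-\frac{(1-t)^2}2\|\nabla f_t\|^2_{L^2(\rho)}\le2A^2.
\]
Thus $\int f_1\ud\rho'-\int f\ud\rho\le2A^2$. By Kantorovich duality, the supremum of the left side over $f$ is $W_2^2(\rho,\rho')/2$.
\end{proof}

\subsection{A multiscale penalty}

Until the end of Section~\ref{sec:main}, $(Z,d)$ is a $\tau$-separated metric space with $N$ points and diameter at most $1$. The parameters $\eps,\tau,L$ are as in Theorem~\ref{main}, and $u$ is the uniform probability measure on $Z$. Put $r_j=2^{-j}$ and let $J$ be the smallest integer with $2r_J<\tau$. Note that $L>1$ and $J\lesssim L$.

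For $1\le j\le J$, draw a partition $\cQ_j$ from Lemma~\ref{partition} at scale $r_j$, and a radius $t_j$ uniformly from $[r_j,2r_j]$. For $y\in Z$, let $\cQ_j^y$ consist of the closed ball $B(y,t_j)$ and the nonempty sets $A\setminus B(y,t_j)$, $A\in\cQ_j$.

Let $\cA_j$ be the partition of $Z\times Z$ into the sets $A\times\{y\}$, where $A$ is a cell of the common refinement of $\cQ_1^y,\dots,\cQ_j^y$. Let $\cA_0$ consist of the sets $Z\times\{y\}$. These partitions are nested. The first coordinates of a cell of $\cA_j$ form a set of diameter at most $4r_j$, and $\cA_J$ consists of singletons.

Fix $x,x',y$ and put $R=\max\{d(x,y),d(x',y)\}$. The partition $\cQ_i^y$ can separate $x$ from $x'$ only if $r_i<R$. It also requires either that $\cQ_i$ separates them or that $t_i$ lies between $d(x,y)$ and $d(x',y)$. This has probability $\lesssim Ld(x,x')/r_i$. Summing geometric series gives
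\begin{equation}\label{sep}
\sum_{j=1}^Jr_j^2\,\mathbb P\big(\cA_j\text{ separates }(x,y)\text{ from }(x',y)\big)\le\min\Big\{\frac43R^2,\ CL\,d(x,x')R\Big\}.
\end{equation}
The first of these bounds is the reason for making the ball around $y$ a single cell.

Set $a=\tau^2/N^3$ and $\varphi(t)=(t+a)\log(t+a)$. For $\pi\in\cP(Z\times Z)$ define
\[
c(\pi)=\int d^2\ud\pi,\qquad H(\pi)=\E\sum_{j=1}^Jr_j^2\sum_{K\in\cA_j}\varphi(\pi(K)).
\]
The expectation is over the partitions, so $H$ is a deterministic convex function. If $\pi$ has second marginal $\nu$, let $\pi_\nu$ be the diagonal coupling of $\nu$ with itself. Define
\[
T(\pi)=c(\pi)+\frac{\eps}{32L}\big(H(\pi)-H(\pi_\nu)\big),\qquad\ell(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}T(\pi),
\]
where $\Pi(\mu,\nu)$ is the set of couplings. The loss $\ell$ is continuous, and it is convex in $\mu$ under mixtures.

\begin{lem}\label{loss}
Let $\mu,\nu\in\cP(Z)$.
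\begin{enumerate}
\item We have $(1-\eps/8)W_2^2(\mu,\nu)\le\ell(\mu,\nu)\le(1+\eps/8)W_2^2(\mu,\nu)$. Every minimizing plan $\pi$ satisfies $c(\pi)\le2W_2^2(\mu,\nu)$.
\item There is a function $S:Z\to[0,1]$ with $\int S^2\ud\mu\le2W_2^2(\mu,\nu)$ such that, for all $x,x'\in Z$ and $0\le\eta\le\mu(\{x\})$,
\[
\ell(\mu+\eta(\delta_{x'}-\delta_x),\nu)-\ell(\mu,\nu)\lesssim L\,\eta\,d(x,x')\big(S(x)+d(x,x')\big).
\]
The same statement holds for $W_2^2$ in place of $\ell$, without the factor $L$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $(\xi,\xi',\zeta)$ be a random triple in $Z$. Let $\pi$ and $\pi'$ be the laws of $(\xi,\zeta)$ and $(\xi',\zeta)$. The oscillation of $\varphi'$ on $[0,1]$ is at most $\log(2/a)\le3L$. Fix a partition of $Z\times Z$ and differentiate along the segment from $\pi$ to $\pi'$. This shows that $\sum_K\varphi(\pi(K))$ changes by at most $3L$ times the probability that $(\xi,\zeta)$ and $(\xi',\zeta)$ lie in different cells.

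Take $\xi'=\zeta$ and use the first bound in \eqref{sep}. We get $|H(\pi)-H(\pi_\nu)|\le4Lc(\pi)$. Hence $|T(\pi)-c(\pi)|\le\eps c(\pi)/8$, which proves the first assertion.

For a general triple, the second bound in \eqref{sep} gives
\begin{equation}\label{Tlip}
|T(\pi')-T(\pi)|\lesssim L\,\E\big[d(\xi,\xi')\big(d(\xi,\zeta)+d(\xi,\xi')\big)\big].
\end{equation}
Let $\pi$ be minimizing. Put $S(x)^2=\E[d^2(\xi,\zeta)\mid\xi=x]$ on the support of $\mu$, and $S=0$ elsewhere. On the event $\xi=x$, set $\xi'=x'$ with probability $\eta/\mu(\{x\})$, independently of $\zeta$. In all other cases set $\xi'=\xi$. Then \eqref{Tlip} proves the second assertion. The same argument applies to $c$, for which \eqref{Tlip} holds without the factor $L$.
\end{proof}

For a population $Q$ on $\cP(Z)$, define the \emph{penalized barycenter} by
\[
b(Q)=\operatorname*{argmin}_{\mu\in\cP(Z)}\Phi_Q(\mu),\qquad\Phi_Q(\mu)=\int\ell(\mu,\nu)\ud Q(\nu).
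\]
Uniqueness is proved below. By Lemma~\ref{loss},
\begin{equation}\label{nearopt}
F_Q(b(Q))\le(1+\eps/3)\min_{\mu\in\cP(Z)}F_Q(\mu).
\end{equation}

\section{Main results}\label{sec:main}

\subsection{An unconditional variance inequality}

For $\mu,\mu'\in\cP(Z)$ write $\bar\mu=(\mu+\mu')/2$, and define
\[
G_Q(\mu,\mu')=\frac{\Phi_Q(\mu)+\Phi_Q(\mu')}2-\Phi_Q(\bar\mu),\qquad h_Q(\mu,\mu')=L\sqrt{G_Q(\mu,\mu')/\eps}.
\]
We also put $s(\nu)=W_2(\mu,\nu)+W_2(\mu',\nu)$ and $s_Q=\|s\|_{L^2(Q)}$, leaving the pair $\mu,\mu'$ implicit. The following theorem takes the place of the lower bound on the hugging function in \cite{LPRS}.

\begin{thm}[Variance inequality]\label{vi}
Let $\kappa\in\{0,1\}$. Suppose that $w:Z\to\R$ and $S:Z\to[0,\infty)$ satisfy
\begin{equation}\label{haj}
|w(x)-w(x')|\le d(x,x')\big(S(x)+S(x')+\kappa d(x,x')\big)
\end{equation}
for all $x,x'$ in the support of $\bar\mu$. Then, for every population $Q$ on $\cP(Z)$,
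\[
\Big|\int w\ud(\mu-\mu')\Big|\lesssim h_Q(\mu,\mu')\Big(\|S\|_{L^2(\bar\mu)}+\tau\|S\|_{L^2(u)}+\kappa(s_Q+\tau)\Big).
\]
\end{thm}

\begin{proof}
It suffices to treat $Q=\delta_\nu$. The general case follows by integrating over $\nu$ and applying Cauchy--Schwarz, because $G_Q$ is linear in $Q$.

Let $\pi,\pi'$ be minimizing plans for $\ell(\mu,\nu)$ and $\ell(\mu',\nu)$. Put $\bar\pi=(\pi+\pi')/2$ and $\Delta=\pi-\pi'$. Since $\varphi''(t)=1/(t+a)$, we have for $t,t'\ge0$
\[
\frac{\varphi(t)+\varphi(t')}2-\varphi\Big(\frac{t+t'}2\Big)\ge\frac{(t-t')^2}{8(t+t'+a)}.
\]
The plan $\bar\pi$ is admissible for $\ell(\bar\mu,\nu)$. Therefore
\[
G_Q(\mu,\mu')\gtrsim\frac\eps L\,\E\sum_{j=1}^Jr_j^2\chi_j^2,\qquad\text{where }\chi_j^2=\sum_{K\in\cA_j}\frac{\Delta(K)^2}{\bar\pi(K)+a}.
\]
As $J\lesssim L$, we can fix a realization of the partitions for which
\begin{equation}\label{realization}
\sum_{j=1}^Jr_j\chi_j\lesssim h_Q(\mu,\mu').
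\end{equation}

Regard $w$ as a function of the first coordinate on $Z\times Z$, and let $\widetilde S(x,y)=S(x)+\kappa d(x,y)$. Discard the cells of zero $\bar\pi$-mass, on which $\Delta$ vanishes. A subscript $K$ denotes the $\bar\pi$-average over a cell $K$, and $K^+$ denotes its parent.

The plans have the same second marginal, so $\Delta(K)=0$ for $K\in\cA_0$. Since $\cA_J$ consists of singletons, telescoping gives
\[
\int w\ud(\mu-\mu')=\sum_{j=1}^J\sum_{K\in\cA_j}\Delta(K)(w_K-w_{K^+}).
\]
For $K\in\cA_j$, two points $(x,y),(x',y)$ of $K^+$ satisfy both $d(x,x')\le8r_j$ and $d(x,x')\le d(x,y)+d(x',y)$. Averaging \eqref{haj} over $K\times K^+$ thus gives
\[
|w_K-w_{K^+}|\le8r_j(\widetilde S_K+\widetilde S_{K^+}).
\]
There are at most $N^2$ cells at each level. By the inequalities of Cauchy--Schwarz and Jensen,
\[
\sum_{K\in\cA_j}|\Delta(K)|(\widetilde S_K+\widetilde S_{K^+})\le2\chi_j\Big(\|\widetilde S\|_{L^2(\bar\pi)}+N\sqrt a\,\max\widetilde S\Big).
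\]
Lemma~\ref{loss} gives $c(\bar\pi)\le s(\nu)^2$, so $\|\widetilde S\|_{L^2(\bar\pi)}\le\|S\|_{L^2(\bar\mu)}+\kappa s(\nu)$. Moreover, $N\sqrt a=\tau/\sqrt N$ and $\max\widetilde S\le\sqrt N\|S\|_{L^2(u)}+\kappa$. Sum over $j$ and apply \eqref{realization}.
\end{proof}

The convexity gap for one population therefore controls the loss of any observation, even one outside its support.

\begin{cor}\label{lip}
For every population $Q$ on $\cP(Z)$ and all $\mu,\mu',\nu\in\cP(Z)$,
\begin{align}
W_1(\mu,\mu')&\lesssim h_Q(\mu,\mu'),\label{h1}\\
W_2^2(\mu,\mu')&\lesssim h_Q(\mu,\mu')\,(s_Q+\tau),\label{h2}\\
|\ell(\mu,\nu)-\ell(\mu',\nu)|&\lesssim L\,h_Q(\mu,\mu')\,(s(\nu)+s_Q+\tau).\label{h3}
\end{align}
\end{cor}

\begin{proof}
For \eqref{h1}, apply Theorem~\ref{vi} to $1$-Lipschitz functions, with $S=1/2$ and $\kappa=0$.

For \eqref{h3}, let $\mu_t=(1-t)\mu+t\mu'$ with $0<t<1$. Restrict the convex function $\ell(\cdot,\nu)$ to the simplex of probability measures on the support of $\bar\mu$. The point $\mu_t$ is in its relative interior, so there is a subgradient $w_t$ at $\mu_t$.

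Apply the second part of Lemma~\ref{loss} at $\mu_t$, moving mass from $x$ to $x'$ and from $x'$ to $x$. It shows that $w_t/(CL)$ satisfies \eqref{haj} with $\kappa=1$ and a function $S_t\le1$. By convexity of $W_2^2$,
\[
\int S_t^2\ud\mu_t\le2W_2^2(\mu_t,\nu)\le2s(\nu)^2.
\]
Since $\mu_t\ge2\min\{t,1-t\}\bar\mu$, it follows that $\|S_t\|_{L^2(\bar\mu)}\le s(\nu)\min\{t,1-t\}^{-1/2}$. For almost every $t$, the derivative of $\ell(\mu_t,\nu)$ equals $\int w_t\ud(\mu'-\mu)$. Bound it by Theorem~\ref{vi} and integrate over $t$. This proves \eqref{h3}.

The same argument for $W_2^2(\cdot,\mu')$ gives $W_2^2(\mu,\mu')\lesssim h_Q(\mu,\mu')(W_2(\mu,\mu')+s_Q+\tau)$. Since $W_2(\mu,\mu')\le s_Q$, we obtain \eqref{h2}.
\end{proof}

Two minimizers of $\Phi_Q$ have $G_Q=0$, so they coincide by \eqref{h1}. Hence $b$ is well defined, and it is continuous by compactness. Minimality also gives, for every $\mu\in\cP(Z)$,
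\begin{equation}\label{growth}
h_Q^2(\mu,b(Q))\le\frac{L^2}{2\eps}\big(\Phi_Q(\mu)-\Phi_Q(b(Q))\big).
\end{equation}

\subsection{A master theorem for finite spaces}

\begin{thm}\label{master}
Let $Z$ be a $\tau$-separated metric space with $N$ points and diameter at most $1$. Let $P$ be any population on $\cP(Z)$, and put $\sigma_Z^2=\min_{\mu\in\cP(Z)}F_P(\mu)$. Then $F_P(b(P))\le(1+\eps/3)\sigma_Z^2$ and, for every $n\ge1$,
\begin{equation}\label{masterbound}
\E h_P^2(b(P_n),b(P))\lesssim\frac{L^6(\sigma_Z^2+\tau^2)}{\eps^2n}.
\end{equation}
The same bound holds for $\E W_1^2(b(P_n),b(P))$. Moreover,
\[
\E W_2^2(b(P_n),b(P))\lesssim\frac{L^3(\sigma_Z^2+\tau^2)}{\eps\sqrt n}.
\]
\end{thm}

\begin{proof}
The first assertion is \eqref{nearopt}. Let $P_n'$ be obtained from $P_n$ by replacing $\nu_1$ with an independent copy $\nu_0$. Write $b_n=b(P_n)$ and $b_n'=b(P_n')$. Let $b^\star$ minimize $F_P$ over $\cP(Z)$, and put
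\[
R_i=W_2(\nu_i,b^\star),\qquad\bar R^2=\frac1n\sum_{i=0}^nR_i^2,\qquad U=\bar R+R_0+R_1+\tau.
\]
Then $\E U^2\lesssim\sigma_Z^2+\tau^2$.

By \eqref{nearopt}, $F_{P_n}(b_n)\le2\bar R^2$. The triangle inequality in $L^2(P_n)$ then gives $W_2(b_n,b^\star)\le3\bar R$, and the same holds for $b_n'$. For the pair $b_n,b_n'$, the quantities $s_{P_n}$, $s(\nu_0)$ and $s(\nu_1)$ are therefore $\lesssim U$. Put $h=h_{P_n}(b_n,b_n')$. By \eqref{h3},
\begin{equation}\label{replace}
|\ell(b_n,\nu_i)-\ell(b_n',\nu_i)|\lesssim LhU\qquad(i=0,1).
\end{equation}

The measure $b_n'$ minimizes $\Phi_{P_n'}$, and $\Phi_{P_n}-\Phi_{P_n'}=n^{-1}(\ell(\cdot,\nu_1)-\ell(\cdot,\nu_0))$. Hence \eqref{growth} and \eqref{replace} give
\[
h^2\le\frac{L^2}{2\eps}\big(\Phi_{P_n}(b_n')-\Phi_{P_n}(b_n)\big)\lesssim\frac{L^3hU}{\eps n}.
\]
Thus $h\lesssim L^3U/(\eps n)$, and the left side of \eqref{replace} is $\lesssim L^4U^2/(\eps n)$.

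By independence, $\E\ell(b_n,\nu_0)=\E\Phi_P(b_n)$. By symmetry and minimality,
\[
\E\ell(b_n',\nu_0)=\E\Phi_{P_n}(b_n)\le\Phi_P(b(P)).
\]
Subtracting, we find
\[
\E\Phi_P(b_n)-\Phi_P(b(P))\lesssim\frac{L^4(\sigma_Z^2+\tau^2)}{\eps n}.
\]
Now \eqref{growth} with $Q=P$ proves \eqref{masterbound}. The $W_1$ bound follows from \eqref{h1}. For the pair $b_n,b(P)$ we have $s_P\lesssim\bar R+\sigma_Z$, so the $W_2$ bound follows from \eqref{h2} and Cauchy--Schwarz.
\end{proof}

\section{Geodesic spaces}\label{sec:geo}

The rate $n^{-1/2}$ for $W_2^2$ in Theorem~\ref{master} reflects the gaps in a finite space: moving mass $\eta$ across a gap has cost proportional to $\eta$. If the gap is bridged by mass $\beta$ along a geodesic, the cost falls to order $\eta^2/\beta$. We build such bridges at all scales.

\subsection{Connecting the support}

Let $X$ be as in Theorem~\ref{main} and let $Z\subset X$ be the maximal $\tau$-separated set. Fix $o\in Z$ and $k=\lceil L\rceil$, so that $k\ge2$ and $2^k\ge\sqrt N$. For $x\in Z$ and $1\le j\le J$, define vectors in $\R^Z$ by
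\[
v_j(x)=\big((1-d(x,z)/r_j)_+^k\big)_{z\in Z},\qquad\psi_j(x)=v_j(x)/|v_j(x)|,
\]
where $|\cdot|$ is the Euclidean norm. Let $\psi_0(x)$ be the indicator of $o$. Since $r_J<\tau$, the vector $\psi_J(x)$ is the indicator of $x$.

We have $|v_j(x)|\ge1$, and $t^{k-1}\le2t^k+2^{1-k}$ for $t\in[0,1]$. The vector defined like $v_j(x)$ but with exponent $k-1$ thus has norm at most $4|v_j(x)|$. The mean value theorem gives
\[
|v_j(x)-v_j(x')|\le\frac{4k\,d(x,x')}{r_j}\big(|v_j(x)|+|v_j(x')|\big).
\]
After normalization, $\psi_j$ is $(16k/r_j)$-Lipschitz.

For $e=(z,z')\in Z^2$, put $p_j(x,e)=\psi_{j-1}(x)_z^2\,\psi_j(x)_{z'}^2$. This is a probability vector in $e$. It is supported on pairs with $d(z,z')\le3r_j$, and
\begin{equation}\label{kernel}
\big|\sqrt{p_j(x,\cdot)}-\sqrt{p_j(x',\cdot)}\big|\lesssim L\,d(x,x')/r_j.
\end{equation}

For each $e=(z,z')$, choose a constant-speed geodesic $\gamma_e:[0,1]\to X$ from $z$ to $z'$. Let $\Lambda_e$ be the image of Lebesgue measure under $\gamma_e$. For $\mu\in\cP(Z)$ and $\beta\in(0,1)$, define
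\begin{align*}
\widetilde\mu&=(1-\tau^2)\mu+\tau^2u,& m_j^\mu(e)&=\int p_j(x,e)\ud\widetilde\mu(x),\\
\Gamma_\mu&=\frac1J\sum_{j=1}^J\sum_em_j^\mu(e)\Lambda_e,&\rho(\mu,\beta)&=(1-\beta)\widetilde\mu+\beta\Gamma_\mu.
\end{align*}

\begin{lem}\label{bridge}
For all $\mu,\mu'\in\cP(Z)$, all $\beta,\beta'\in(0,1)$ and every population $Q$ on $\cP(Z)$,
\[
W_1\big(\rho(\mu,\beta),\rho(\mu',\beta')\big)+\sqrt\beta\;W_2\big(\rho(\mu,\beta),\rho(\mu',\beta')\big)\lesssim L^2h_Q(\mu,\mu')+\sqrt L\,|\beta-\beta'|.
\]
\end{lem}

\begin{proof}
Write $h=h_Q(\mu,\mu')$.

\emph{Step 1: the masses on the geodesics.} Fix $j$. On the pairs with $m_j^{\bar\mu}(e)>0$, put
\[
g(e)=\frac{m_j^\mu(e)-m_j^{\mu'}(e)}{m_j^{\bar\mu}(e)},\qquad\eta_j^2=\sum_eg(e)^2m_j^{\bar\mu}(e).
\]
On all other pairs $p_j(\cdot,e)$ vanishes identically. Let $w(x)=\sum_ep_j(x,e)g(e)$ and $S(x)^2=\sum_ep_j(x,e)g(e)^2$. Then
\[
\eta_j^2=(1-\tau^2)\int w\ud(\mu-\mu')=(1-\tau^2)\|S\|_{L^2(\bar\mu)}^2+\tau^2\|S\|_{L^2(u)}^2.
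\]
Factor $p-p'=(\sqrt p-\sqrt{p'})(\sqrt p+\sqrt{p'})$. Cauchy--Schwarz and \eqref{kernel} give
\[
|w(x)-w(x')|\lesssim(L/r_j)\,d(x,x')\big(S(x)+S(x')\big).
\]
Theorem~\ref{vi} with $\kappa=0$ now yields $\eta_j^2\lesssim(L/r_j)h\eta_j$. That is,
\begin{equation}\label{eta}
r_j\eta_j\lesssim Lh.
\end{equation}

\emph{Step 2: a formula along paths.} Draw $x\sim\widetilde\mu$. Given $x$, draw $z_0,\dots,z_J$ independently, with $z_j$ equal to $z$ with probability $\psi_j(x)_z^2$. Concatenate the geodesics between consecutive points to obtain a path $\gamma:[0,J]\to X$ from $o$ to $x$. Then $\rho(\mu,\beta)$ is the law of $\gamma(\theta)$, where $\theta$ is independent of $\gamma$, equals $J$ with probability $1-\beta$, and is otherwise uniform on $[0,J]$. For Lipschitz $f$, the fundamental theorem of calculus gives
\begin{equation}\label{path}
\int f\ud\rho(\mu,\beta)=f(o)+\sum_{j=1}^J\sum_em_j^\mu(e)\int_0^1\Big(1-\beta\,\frac{j-1+t}J\Big)(f\circ\gamma_e)'(t)\ud t.
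\end{equation}
In the $j$th term, $|(f\circ\gamma_e)'|\le3r_j|\nabla f|\circ\gamma_e$ almost everywhere.

\emph{Step 3: changing $\mu$.} Apply Cauchy--Schwarz to \eqref{path}, first in $(e,t)$ and then in $j$. By \eqref{eta},
\begin{align*}
\Big|\int f\ud\big(\rho(\mu,\beta)-\rho(\mu',\beta)\big)\Big|
&\le3\sum_{j=1}^Jr_j\eta_j\Big(\sum_em_j^{\bar\mu}(e)\int|\nabla f|^2\ud\Lambda_e\Big)^{1/2}\\
&\lesssim LJh\,\|\nabla f\|_{L^2(\Gamma_{\bar\mu})}.
\end{align*}
The $W_1$ distance between these two measures is therefore $\lesssim L^2h$. Their equal mixture is $\rho(\bar\mu,\beta)$, which dominates $\beta\Gamma_{\bar\mu}$. Apply Lemma~\ref{sobolev} between this mixture and each of the two measures. Their $W_2$ distance is then $\lesssim L^2h/\sqrt\beta$.

\emph{Step 4: changing $\beta$.} Since $\sum_jr_j^2\le1$, formula \eqref{path} also gives
\[
\Big|\int f\ud\big(\rho(\mu',\beta)-\rho(\mu',\beta')\big)\Big|\lesssim\sqrt J\,|\beta-\beta'|\,\|\nabla f\|_{L^2(\Gamma_{\mu'})}.
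\]
So the $W_1$ distance is $\lesssim\sqrt L\,|\beta-\beta'|$. As $\rho(\mu',\beta)\ge\beta\Gamma_{\mu'}$, Lemma~\ref{sobolev} shows that the $W_2$ distance is $\lesssim\sqrt{L/\beta}\,|\beta-\beta'|$. The triangle inequality completes the proof.
\end{proof}

\subsection{Proof of the main theorem}

Let $q:X\to Z$ be a Borel nearest-point map. By maximality of $Z$, it moves each point by at most $\tau$. For a population $P$, let $Q$ be its image under $\nu\mapsto q_\#\nu$. Define
\[
V(Q)=\iint W_2^2(\nu,\nu')\ud Q(\nu)\ud Q(\nu'),\qquad\beta(Q)=\frac\eps{16}\big(V(Q)+\tau^2\big),
\]
and set
\[
M(P)=\rho\big(b(Q),\beta(Q)\big).
\]
Write $\sigma_Z^2=\min_{\mu\in\cP(Z)}F_Q(\mu)$ and $\beta=\beta(Q)$. Rounding a barycenter of $P$ shows that $\sigma_Z\le\sigma+2\tau$. Minimality and the triangle inequality give $\sigma_Z^2\le V(Q)\le4\sigma_Z^2$.

The measure $M(P)$ is a mixture that gives weight at least $1-\beta-\tau^2$ to $b(Q)$. Since $F_Q$ is convex and bounded by $1$, inequality \eqref{nearopt} gives
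\[
F_Q(M(P))\le(1+\eps/3)\sigma_Z^2+\beta+\tau^2\le(1+\eps)(\sigma_Z+\tau)^2.
\]
Also $\sqrt{F_P}\le\sqrt{F_Q}+\tau$. This proves \eqref{bias}.

The image of $P_n$ under rounding is the empirical measure $Q_n$ of $n$ independent draws from $Q$. Consider
\[
V(Q_n)=\frac1{n^2}\sum_{i\ne j}W_2^2(q_\#\nu_i,q_\#\nu_j).
\]
Each summand lies in $[0,1]$ and has mean $V(Q)$, so its variance is at most $V(Q)$. Summands with disjoint indices are independent, and at most $4n^3$ ordered pairs of summands share an index. Hence $V(Q_n)$ has variance at most $4V(Q)/n$. Its bias is $-V(Q)/n$. It follows that
\[
\E(\beta(Q_n)-\beta)^2\lesssim\eps^2\sigma_Z^2/n.
\]
Combining this with Lemma~\ref{bridge} and Theorem~\ref{master}, we obtain
\[
\E W_1^2(M(P_n),M(P))+\beta\,\E W_2^2(M(P_n),M(P))\lesssim\frac{L^{10}(\sigma_Z^2+\tau^2)}{\eps^2n}.
\]
Since $\sigma_Z\le\sigma+2\tau$, this proves \eqref{rate1}. Since $\beta\ge\eps(\sigma_Z^2+\tau^2)/16$, it also proves \eqref{rate2}.\qed

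\subsection{Optimality in Euclidean space}

\begin{proof}[Proof of Theorem~\ref{lower}]
By scaling we may take $s=1$. For $v\in\R^D$ put $\nu_v=(\delta_v+\delta_{-v})/2$, and let $e_\pm=(e_1\pm e_2)/\sqrt2$. For $|t|\le1/16$, let $P^t$ give the weights
\[
\tfrac38,\quad\tfrac38,\quad\tfrac18+t,\quad\tfrac18-t\qquad\text{to}\qquad\nu_{e_1},\quad\nu_{e_2},\quad\nu_{e_+},\quad\nu_{e_-}.
\]

For a unit vector $v$ we have $W_2^2(\mu,\nu_v)\ge\int(1+|x|^2-2|\langle x,v\rangle|)\ud\mu(x)$, with equality when $\mu=\nu_x$. Define $f_t(x)=F_{P^t}(\nu_x)$. Then
\[
F_{P^t}(\mu)\ge\int f_t\ud\mu,\qquad\sigma^2(P^t)=\min f_t.
\]
Thus $M_t=M(P^t)$ satisfies $\int(f_t-\min f_t)\ud M_t\le\eps$.

Let $m(x)=\operatorname{sign}(x_1x_2)\min\{|x_1|,|x_2|\}$, which is $1$-Lipschitz. Completing squares gives, for a constant $c_0$ independent of $t$,
\[
f_t(x)=c_0+\Big(\max\{|x_1|,|x_2|\}-\frac{3+\sqrt2}8\Big)^2+\Big(|m(x)|-\frac38\Big)^2+\sum_{i>2}x_i^2-2\sqrt2\,t\,m(x).
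\]
In particular $\min f_t\le c_0$. On the set $B=\{|m|\le1/8\}$ we have $f_t-\min f_t\ge1/32$. Therefore
\begin{equation}\label{barrier}
M_t(B)\le32\eps\le1/8.
\end{equation}
If $x\notin B$ and $t\,m(x)<0$, changing the sign of $x_2$ lowers $f_t(x)$ by at least $|t|/2$. For $t=\pm16\eps$, such points thus have $M_t$-mass at most $1/8$.

Let $\psi$ be the function $8m$ truncated to $[-1,1]$. The preceding bounds give
\[
\int\psi\ud M_{16\eps}-\int\psi\ud M_{-16\eps}\ge1.
\]
Divide $[-16\eps,16\eps]$ into $K=\lceil320\eps\sqrt n\rceil$ equal intervals. The endpoints $t,t'$ of one of them satisfy
\[
|t-t'|\le\frac1{10\sqrt n},\qquad\Big|\int\psi\ud(M_t-M_{t'})\Big|\ge\frac1K.
\]
Since $\psi$ is $8$-Lipschitz, $W_1(M_t,M_{t'})\ge1/(8K)$.

Let $(\xi,\xi')$ be an optimal coupling for $W=W_2(M_t,M_{t'})$. By \eqref{barrier}, one of these two points lies in $B$ with probability at most $64\eps$. If neither does and $\psi(\xi)\ne\psi(\xi')$, then $|\xi-\xi'|\ge1/4$, and so $|\psi(\xi)-\psi(\xi')|\le32|\xi-\xi'|^2$. By Cauchy--Schwarz,
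\[
\frac1K\le64\sqrt\eps\,W+32W^2,\qquad\text{hence}\qquad W^2\gtrsim\min\Big\{\frac1K,\frac1{\eps K^2}\Big\}.
\]

Finally, $\mathrm{KL}(P^t\|P^{t'})\le\chi^2(P^t\|P^{t'})\le32(t-t')^2$. By Pinsker's inequality, the laws of the two $n$-samples are at total variation distance at most $1/2$. Couple the samples so that they agree with probability at least $1/2$. On that event, the estimator's distance to one of the two targets is at least half their separation. For $p=1,2$, one of its two risks in $W_p^2$ is therefore at least $W_p^2(M_t,M_{t'})/16$. Since $K\lesssim\max\{1,\eps\sqrt n\}$, both lower bounds follow.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{minimax}]
The lower bound is Theorem~\ref{lower} with $s=1/2$ and $4\eps$ in place of $\eps$. For the upper bound, apply Theorem~\ref{main} with both parameters equal to $\eps/50$. Since $\sigma\le1$, the right side of \eqref{bias} is then at most $\sigma^2+\eps$. Also $L\lesssim D\log(1/\eps)$. The three terms of the minimum come, respectively, from $W_2\le1$, from $W_2^2\le W_1$ together with \eqref{rate1}, and from \eqref{rate2}.
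\end{proof}

\end{document}
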